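\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Price of a Single Loop in Decentralized Bilevel Optimization}
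\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop algorithms with gradient tracking solve decentralized bilevel problems at the rate $O(1/K)$ with no bound on gradient heterogeneity. We show that they still pay for heterogeneity, and we determine how much. Let $H$ be the ratio of the local smoothness constants to those of the averaged problem, let $1-\rho$ be the spectral gap, and let each agent store $m\ge4$ vectors per variable. For fixed $m$ and a fixed condition number, the best constant in the $O(1/K)$ rate among time-invariant gossip methods is of order
\[
\frac{1}{\sqrt{1-\rho}}\,\min\Big\{H^{\frac{2}{m-1}},\ \Big(\frac{H^2}{\sqrt{1-\rho}}\Big)^{\frac1m}\Big\}.
\]
A new algorithm attains this bound on every network, with one communication round and two matrix-vector products per iteration. The matching lower bound holds on a ring known to the method. It allows nonlinear updates and exact lower-level solutions. In its instances the agents share one upper-level function, and their lower-level gradients and Hessians are arbitrarily close. On the same ring, an inner communication loop removes the dependence on $H$ entirely.
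\end{abstract}

\section{Introduction}

Bilevel optimization models hyperparameter tuning, meta learning and other tasks in which one problem is constrained by the solution of another. In decentralized bilevel optimization (DBO), $n$ agents who communicate only with their neighbors solve
\begin{equation}\label{DBO}
\min_{x\in\R^p}\ \Phi(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^q}f(x,y),
\end{equation}
where $F=\frac1n\sum_iF_i$, $f=\frac1n\sum_if_i$, and agent $i$ knows only $F_i$ and $f_i$. When the lower-level function $f$ is strongly convex in $y$, the hypergradient is
\[
\nabla\Phi(x)=\nabla_1F-\nabla^2_{12}f\,v^*(x),\qquad v^*(x)=[\nabla^2_{22}f]^{-1}\nabla_2F,
\]
with all derivatives taken at $(x,y^*(x))$.

The first DBO algorithms \cite{CHM,CHMB} approximate $y^*$ and $v^*$ in inner loops. Several early analyses also require the local gradients $\nabla_2f_i$ to be similar \cite{CHMB,YXJ}. Dong, Ma, Yang and Yin \cite{DMYY} removed both features. Their algorithm SLDBO combines the simultaneous updates of $(x,y,v)$ in SOBA \cite{DAVM} with gradient tracking and a projection of $v$, and it satisfies $\min_{k<K}\|\nabla\Phi(\bar x^k)\|^2=O(1/K)$. Stochastic single-loop methods were developed in \cite{KZLHY,ZKLHY}.

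These results suggest that a single loop can make heterogeneity harmless. However, their step sizes depend on the smoothness of the \emph{local} functions, whereas problem \eqref{DBO} involves only the averages. The local constants can exceed the global ones by an arbitrary factor $H$. We ask how the rate of the best single-loop method depends on $H$. The closest earlier work falls into three groups.
\begin{itemize}
\item \emph{Limits of time-invariant methods.} It is standard to model an algorithm as a linear system \cite{ASS,LRP}. Sundararajan, Van Scoy and Lessard \cite{SVL} classified the decentralized linear methods that store two vectors, and proved that one vector is not enough. Chakrabarti and Baranwal \cite{CB} found a barrier to acceleration for a finite-memory primal-dual template, but that barrier is not caused by heterogeneity.
\item \emph{Dependence on the network.} The factor $(1-\rho)^{-1/2}$ is known from single-level lower bounds \cite{SBBLM,LD}. Loopless Chebyshev acceleration \cite{SSPY,HPN} obtains accelerated mixing without inner loops, with guarantees stated in terms of the local constants.
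\item \emph{Dependence on the condition number $\kappa$.} For centralized single-loop methods, recent analyses give $\kappa^5$ \cite{Zhou} and $\kappa^4$ \cite{YWL}. Nested accelerated methods reach $\kappa^{7/2}$ up to logarithms, and $\kappa^{5/2}$ is a lower bound \cite{CJZ}.
\end{itemize}
None of these works determines how memory, heterogeneity and connectivity trade off.

\paragraph{Main contributions.}
For a method that stores $m$ vectors per variable, on a network with spectral gap $1-\rho$, the answer is
\begin{equation}\label{tau}
\tau_m(H,\rho):=\frac{1}{\sqrt{1-\rho}}\,\min\Big\{H^{\frac{2}{m-1}},\ \Big(\frac{H^2}{\sqrt{1-\rho}}\Big)^{\frac1m}\Big\}.
\end{equation}
First, for every $m\ge4$ we give a single-loop algorithm with rate $O(m\kappa^4\tau_m/K)$. It needs strong convexity only for the average $f$. Second, we prove the lower bound $\Omega(\tau_m/K)$ for the best iterate of every stationary method with that memory (Definition \ref{def:stat}). For fixed $m$ and $\kappa$, the bounds match jointly in $H$, $\rho$ and $K$, with no logarithmic gap. Third, we show that in bilevel problems the whole slowdown can come from the \emph{third} derivatives of the $f_i$. It therefore persists under any positive bound on the heterogeneity of gradients or Hessians.

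\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\nabla_1,\nabla_2$ for derivatives in $x$ and $y$. A bar denotes the average over agents. A symbol without an agent index, such as $s^k$, stacks the vectors of all agents. Outside Appendix \ref{app:lower}, $C$ is an absolute constant that may change from line to line.

\section{A Single-Loop Algorithm with Adjustable Memory}

\subsection{Assumptions}

We scale the problem so that the constants of the averaged functions are at most one.

\begin{assumption}\label{as:fun}
There are $\kappa\ge1$ and $H\ge1$ such that the following hold.
\begin{enumerate}[(a)]
\item The function $f(x,\cdot)$ is $\kappa^{-1}$-strongly convex, $\|\nabla_2F\|\le1$, and $\nabla F$, $\nabla f$, $\nabla^2f$ are $1$-Lipschitz. Moreover, $\Phi^*:=\inf\Phi>-\infty$.
\item For every $i$, the maps $\nabla F_i$, $\nabla f_i$, $\nabla^2f_i$ are $H$-Lipschitz.
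\end{enumerate}
\end{assumption}

\begin{assumption}[Network]\label{as:net}
The gossip matrix $W$ is symmetric, doubly stochastic and supported on the communication graph, and $\rho:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.
\end{assumption}

After scaling, the assumptions of \cite{DMYY} imply these with $H=1$. Allowing $H>1$ lets us measure the problem by its own constants.

\subsection{The Chain Tracking Algorithm}

Let $z=(x,y,v)$, and let $\cP$ be the projection onto the ball of radius $\kappa$ centered at $0$. Define
\begin{equation}\label{dirs}
d_{x,i}=\nabla_1F_i-\nabla^2_{12}f_i\,\cP v,\qquad
d_{y,i}=\nabla_2f_i,\qquad
d_{v,i}=\nabla^2_{22}f_i\,\cP v-\nabla_2F_i+v-\cP v,
\end{equation}
and
\[
g_i(z)=\Big(\frac{d_{x,i}(z)}{600\kappa^4},\ \frac{d_{y,i}(z)}{40},\ d_{v,i}(z)\Big),\qquad
\|z\|_*^2=\kappa^6\|x\|^2+\kappa^4\|y\|^2+\|v\|^2 .
\]
We write $d_x(z),d_y(z),d_v(z),g(z)$ for the averages of these maps over $i$. For a sufficiently small absolute constant $\theta_0\in(0,1]$, set
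\begin{equation}\label{params}
A=\frac{I-W}{32},\quad \nu=\sqrt{\frac{1-\rho}{32}},\quad
\Lambda=\min\Big\{H^{\frac2{m-1}},\Big(\frac{H^2}{\nu}\Big)^{\frac1m}\Big\},\quad
a=\frac\nu\Lambda,\quad \theta=\frac{\theta_0}{m}.
\end{equation}

\begin{algorithm}[h]
\caption{Chain tracking for DBO}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} memory $m\ge4$, a common point $z^0$, and the parameters \eqref{params}. Set $s_1^0=\dots=s_m^0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Each agent $i$ sets $z_i^k=z^0-\theta s_{m,i}^k$ and computes $g_i^k=g_i(z_i^k)$.
\STATE The agents send $s_2^k,\dots,s_m^k$ to their neighbors and update, in this order,
\begin{align*}
s_1^{k+1}&=s_1^k-a^{-1}As_2^k,\\
s_2^{k+1}&=\big((1-a)I-A\big)s_2^k+a\,(s_1^{k+1}+g^k)-a^{-1}As_3^k,\\
s_j^{k+1}&=\big((1-a)I-A\big)s_j^k+a\,s_{j-1}^{k+1}-a^{-1}As_{j+1}^k\qquad(3\le j\le m-1),\\
s_m^{k+1}&=s_m^k+a\,s_{m-1}^{k+1}.
\end{align*}
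\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
We comment on the design of Algorithm \ref{alg}.
\begin{enumerate}[(i)]
\item The matrix $A$ multiplies only old states, so an iteration takes one communication round. It also takes two matrix-vector products per agent.
\item The directions \eqref{dirs} are those of \cite{DAVM}, with the projection of \cite{DMYY} written as a normal map \cite{Rob}. This keeps the recursion linear in $g^k$.
\item The state $s_1$ absorbs constant differences between the agents. On the network average, the middle states are moving averages and $s_m$ sums their output. On each disagreement mode, the feedback terms $As_{j+1}$ turn the chain into a damped wave equation, and little of the input reaches $s_m$. Integral feedback and cascades are familiar from dynamic average consensus \cite{FYL,ZM}.
\end{enumerate}
\end{remark}

\section{Convergence Rate Results and a Matching Lower Bound}

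We measure the starting point by
\[
\Delta=\Phi(x^0)-\Phi^*+\kappa^3\|d_y(z^0)\|^2+\kappa^{-1}\|d_v(z^0)\|^2,\qquad
\zeta^2=\frac1n\sum_{i=1}^n\|g_i(z^0)-g(z^0)\|_*^2 .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:fun} and \ref{as:net}, for all $m\ge4$ and $K\ge1$, Algorithm \ref{alg} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\Big(\|\nabla\Phi(\bar x^k)\|^2+\frac{\kappa^2}{n}\sum_{i=1}^n\|z_i^k-\bar z^k\|_*^2\Big)
\le\frac CK\Big(m\kappa^4\,\tau_m(H,\rho)\,\Delta+\frac{\kappa^2\zeta^2}{1-\rho}\Big).
\]
\end{theorem}

The last term concerns only the starting point. Initializing with $s_1^0=(W^R-I)g^0$ shifts the $g_i$ by constants that sum to zero. It replaces $\zeta$ by at most $\rho^R\zeta$, at a one-time cost of $R$ rounds.

In the setting of \cite{DMYY}, the choice $m=4$ gives the leading term $\kappa^4\Delta/(\sqrt{1-\rho}\,K)$. This combines the centralized single-loop exponent of \cite{YWL} with the accelerated dependence on the network. For general $H$, the choice $m=4+\lceil\log H\rceil$ costs only a further factor $O(1+\log H)$.

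A lower bound needs a definition of ``single-loop'', because nested loops can always be merged into one loop with a counter. Following \cite{ASS,SVL}, we require the same update at every iteration.

\begin{definition}\label{def:stat}
Consider a method in which agent $i$ evaluates \eqref{dirs} at its iterate $z_i^k$, starting from a given common point $z^0$. The method is \emph{$(m,r)$-stationary} if the following hold.
\begin{enumerate}[(a)]
\item The upper-level iterates satisfy $s^0=0$, $s^{k+1}=\mathcal U(s^k,d_x^k)$ and $x^k=x^0+\mathcal V(s^k)$. Here $s^k$ consists of $m$ vectors in $\R^p$ per agent, and near the origin
\[
\mathcal U(s,d)=\cA(I-W)s+\cB(I-W)d+o(\|s\|+\|d\|),\qquad \mathcal V(s)=\cC(I-W)s+o(\|s\|).
\]
The matrices $\cA,\cB,\cC$ have sizes $m\times m$, $m\times1$, $1\times m$. Their entries are real polynomials of degree at most $r$, evaluated at $I-W$.
\item The linear part is consistent. That is, $\cA(\ell)$ has spectral radius at most one for every eigenvalue $\ell$ of $I-W$, and for all constant inputs $d_{x,i}^k\equiv b_i$ the linear recursion has $x_i^k-\bar x^k\to0$ and convergent increments $\bar x^{k+1}-\bar x^k$.
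\item The iterates $y_i^k,v_i^k$ come from any rule under which, for each fixed $k$, their distance from $y^0,v^0$ is $O(\epsilon)$ whenever all earlier directions $d_{y,j}^l,d_{v,j}^l$ are $O(\epsilon)$, as $\epsilon\to0$. Alternatively, the agents may be given $y^*(x_i^k)$ and $v^*(x_i^k)$ for free.
\end{enumerate}
The method may depend on $W$, $H$ and $\kappa$. It is fixed before $K$ and the instance are chosen.
\end{definition}

Condition (b) says that no state grows exponentially on its own, that constant gradient heterogeneity causes no bias, and that the effective step size is finite; compare \cite[Lemma 5]{SVL}. SLDBO is $(2,1)$-stationary, and so are its analogues based on EXTRA and exact diffusion. (Where the projection is placed does not matter, because it is inactive on our instances.) Algorithm \ref{alg} is $(m,1)$-stationary. The definition also permits momentum, clipping, and any fixed number of gossip rounds per iteration.

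\begin{theorem}[Lower bound]\label{thm:lower}
For all $m\ge3$ and $r\ge1$ there are $c>0$ and $n_0$ with the following property. Let $W$ be the ring on $n\ge n_0$ agents, with $w_{ii}=1/2$ and $w_{i,i\pm1}=1/4$. Let $H\ge1$, $\kappa\ge2$ and $\delta>0$, and fix an $(m,r)$-stationary method. For every sufficiently large $K$ there are an instance satisfying Assumption \ref{as:fun} and a starting point with $\zeta=0$ and $\Delta=\Phi(x^0)-\Phi^*>0$ such that
\[
\min_{0\le k<K}\|\nabla\Phi(\bar x^k)\|^2\ \ge\ \frac{c\,\tau_m(H,\rho)\,\Delta}{K}.
\]
The instance has $p=6$, $q=1$ and $F_1=\dots=F_n$, and it satisfies $\|\nabla f_i-\nabla f\|\le\delta$ and $\|\nabla^2f_i-\nabla^2f\|\le\delta$ everywhere. For $m=2$ the same holds with $H/\sqrt{1-\rho}$ in place of $\tau_m(H,\rho)$.
\end{theorem}

\begin{remark}\label{rem:cons}
The two theorems have the following consequences.
\begin{enumerate}[(i)]
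\item SLDBO is slowed at least linearly in $H$, however it is tuned. For $m\ge4$ the optimal exponent of $H$ is $2/(m-1)$ up to $H=(1-\rho)^{-(m-1)/4}$, and $2/m$ beyond that point.
\item Inner loops provably help. The ring has $\lfloor n/2\rfloor$ distinct eigenvalues $\lambda\ne1$, and the product of the matrices $(W-\lambda I)/(1-\lambda)$ averages exactly. With this inner loop and two stored vectors per variable, the agents can run $z\leftarrow z-\eta_0g(z)$. Lemmas \ref{lem:basic} and \ref{lem:descent} then give $O(\kappa^4n\Delta/K)$ after $K\ge n$ rounds, for every $H$.
\item If the upper-level recursion is linear, the lower bound also holds for any prescribed $\Delta>0$, with the heterogeneity placed in the $F_i$ instead (see Appendix \ref{app:red}). Those instances are single-level. So \eqref{tau} also governs smooth nonconvex decentralized optimization.
\end{enumerate}
\end{remark}

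\noindent{\bf Roadmap of the Proof.}
Appendix \ref{app:upper} shows that steps along $g$ decrease a Lyapunov function even under a small relative error. A frequency-domain bound on the chain keeps the error that small.

Appendix \ref{app:lower} places the iterates on a long slope, along which the local gradients rotate at a chosen frequency. The rotating terms cancel in the average function. They do not cancel in the average of the gradients that the agents evaluate, because the agents are at different points. The remainder acts as a steady force along the slope. A fast method must therefore respond strongly to the average input and weakly to disagreement. Both responses are values of one rational function with $m$ poles, and this limits how different they can be.

\section{Concluding Remarks}

Gradient tracking removes the bias caused by heterogeneous gradients, but no stationary method with bounded memory has a rate free of heterogeneity. The remaining cost is \eqref{tau}, and Algorithm \ref{alg} attains it for every $m\ge4$.

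We do not claim that the factor $\kappa^4$ is optimal, and for $m\in\{2,3\}$ we prove only a lower bound. The lower bound does not cover time-varying or randomized schedules, or protocols that route messages through a leader. We report no experiments. It would be interesting to find the joint dependence on $\kappa$ and $H$, and the corresponding law for stochastic gradients.

\appendix

\section{Proof of the Convergence Results}\label{app:upper}

\subsection{Notation and Basic Lemmas}

At a point $(x,y)$, put
\[
B=\nabla^2_{22}f,\qquad b=\nabla_2F,\qquad \hat v=B^{-1}b,\qquad Q(w)=\tfrac12\ip{w}{Bw}-\ip bw .
\]
Then $\kappa^{-1}I\preceq B\preceq I$ and $\|\hat v\|\le\kappa$. For $\|w\|\le\kappa$, the maps $Bw-b$ and $\nabla_1F-\nabla^2_{12}f\,w$ are $2\kappa$-Lipschitz in $(x,y)$. Hence $\hat v$ is $2\kappa^2$-Lipschitz. By strong convexity, $y^*$ is $\kappa$-Lipschitz and $\|y-y^*(x)\|\le\kappa\|d_y\|$. Composing these maps shows that $\nabla\Phi$ is $8\kappa^3$-Lipschitz.

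\begin{lemma}\label{lem:basic}
In the norm $\|\cdot\|_*$, each $g_i$ is $CH$-Lipschitz and $g$ is $C$-Lipschitz. At every $z$,
\[
\|\cP v-\hat v\|\le\kappa\|d_v\|,\qquad
\|d_x-\nabla\Phi(x)\|\le\kappa\|d_v\|+4\kappa^3\|d_y\|,\qquad
\|\nabla\Phi(x)\|\le C\kappa\|g\|_* .
\]
\end{lemma}

\begin{proof}
The maps $d_{x,i}$ and $d_{v,i}$ are $2\kappa H$-Lipschitz in $(x,y)$ and $2H$-Lipschitz in $v$. The map $d_{y,i}$ is $H$-Lipschitz and does not depend on $v$. Since $\|(x,y)\|\le\kappa^{-2}\|z\|_*$, the Lipschitz bound for $g_i$ follows. The same argument with $H=1$ applies to $g$.

Since $\hat v$ lies in the ball, $\ip{v-\cP v}{\cP v-\hat v}\ge0$. Therefore
\begin{equation}\label{eb}
\ip{d_v}{\cP v-\hat v}\ge\ip{B(\cP v-\hat v)}{\cP v-\hat v}\ge\kappa^{-1}\|\cP v-\hat v\|^2,
\end{equation}
which gives the first inequality. As $v^*(x)=\hat v(x,y^*(x))$, we have
\[
\|d_x-\nabla\Phi\|\le2\kappa\|y-y^*\|+\|\cP v-v^*\|\le\kappa\|d_v\|+4\kappa^2\|y-y^*\|.
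\]
This gives the second inequality, and the third follows from it.
\end{proof}

Define the Lyapunov function
\[
V(z)=\kappa^2\big(\Phi(x)-\Phi^*\big)+\kappa^4\big(f(x,y)-f(x,y^*(x))\big)+\Big(Q(\cP v)-Q(\hat v)+\tfrac12\|d_v\|^2\Big).
\]
Function-value potentials also underlie the centralized $\kappa^4$ bound of \cite{YWL}, and the last bracket is a normal-map merit function as in \cite{OM}. Strong convexity and \eqref{eb} give $V\ge0$ and $V(z^0)\le\kappa^2\Delta$.

\begin{lemma}\label{lem:descent}
There is an absolute constant $\eta_0>0$ such that, for all $z$, $G$ and $0<\eta\le\eta_0$,
\[
V(z-\eta G)\le V(z)-\frac\eta8\|G\|_*^2+C\eta\|G-g(z)\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $X=\kappa^3\|G_x\|$, $Y=\kappa^2\|G_y\|$, $Z=\|G_v\|$ and $e=\|G-g(z)\|_*$. Then $\kappa^2\|d_y\|\le40(Y+e)$ and $\|d_v\|\le Z+e$. We write $\mathcal E$ for any term bounded by $C(\eta e\|G\|_*+\eta^2\|G\|_*^2)$.

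By the smoothness of $\Phi$ and Lemma \ref{lem:basic}, the first term of $V$ increases by at most
\begin{equation}\label{inc1}
-\eta\kappa^2\ip{d_x}{G_x}+\eta\big(\|d_v\|+4\kappa^2\|d_y\|\big)X+\mathcal E\le\eta(-600X^2+XZ+160XY)+\mathcal E .
\end{equation}
The function $f(x,y^*(x))$ has the $2\kappa$-Lipschitz gradient $\nabla_1f(x,y^*(x))$, which is within $\kappa\|d_y\|$ of $\nabla_1f(x,y)$. So the second term increases by at most
\begin{equation}\label{inc2}
-\eta\kappa^4\ip{d_y}{G_y}+\eta\kappa^2\|d_y\|X+\mathcal E\le\eta(-40Y^2+40XY)+\mathcal E .
\end{equation}

For the third term, first move $v$ by $h=-\eta G_v$, and let $\pi=\cP(v+h)-\cP v$. The projection satisfies $\|\pi\|^2\le\ip\pi h$ and $\ip{v+h-\cP v-\pi}{\pi}\ge0$. Thus $-\ip{v-\cP v}{\pi}\le\|h\|^2$, and $Q(\cP v)$ increases by at most $\ip{d_v}{\pi}+C\|h\|^2$. The vector $d_v$ changes by $h-(I-B)\pi$. The increase of the third term is therefore at most $\ip{d_v}{h+B\pi}+C\|h\|^2$. Now $\|d_v+h/\eta\|\le e$, and
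\[
\ip h{B\pi}=\ip h\pi-\ip h{(I-B)\pi}\ge\|\pi\|^2-\|h\|\|\pi\|\ge-\tfrac14\|h\|^2 .
\]
Hence this move contributes at most $-\frac34\eta Z^2+\mathcal E$. After it, $\|d_v\|\le Z+e+2\eta Z$.

Next move $(x,y)$. The length $L$ of this move satisfies $\kappa^2L\le\eta(X+Y)$. Let $Q'$ and $\hat v'$ be the new quadratic and its minimizer. The function $Q'-Q$ is $2\kappa L$-Lipschitz on the ball, and $Q(\hat v)\le Q(\hat v')$. So $Q(\cP v)-Q(\hat v)$ increases by at most
\[
2\kappa L\|\cP v-\hat v'\|\le2\kappa L\big(\kappa\|d_v\|+2\kappa^2L\big).
\]
Also $d_v$ changes by at most $2\kappa L$. The two moves together increase the third term by at most
\begin{equation}\label{inc3}
\eta\big(-\tfrac34Z^2+4Z(X+Y)\big)+\mathcal E .
\end{equation}

Add \eqref{inc1}--\eqref{inc3}, and use $200XY\le500X^2+20Y^2$, $5XZ\le25X^2+Z^2/4$ and $4YZ\le16Y^2+Z^2/4$. The total is at most $-\frac\eta4\|G\|_*^2+\mathcal E$. Young's inequality and a small $\eta_0$ finish the proof.
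\end{proof}

\subsection{Consensus Error of Algorithm \ref{alg}}

Let $J$ be the $m\times m$ shift matrix, so that $(Jw)_j=w_{j-1}$ with $w_0=0$. Let $\Pi$ be the projection onto the coordinates $2,\dots,m-1$, and let $\mathbf e_1$ be the first unit vector. For $\mu\in[\nu,1/4]$, put $\delta=a+\mu^2$ and
\[
M(\xi)=(\xi-1)I+\delta\Pi-\mu(\xi J-J^\top).
\]
Since $a\le\nu$, we have $\delta\le5\mu/4\le5/16$.

\begin{lemma}\label{lem:res}
The matrix $M(\xi)$ is invertible for $|\xi|\ge1$. For $|\xi|=1$, the vector $w=M(\xi)^{-1}\mathbf e_1$ satisfies $\|w\|\le C/\delta$ and $|\xi-1|\,\|w\|\le C\mu/\delta$.
\end{lemma}

\begin{proof}
Suppose that $M(\xi)w=0$ with $w\ne0$ and $\xi=\sigma^2\ne0$. Write $w_j=\sigma^ju_j$ and normalize $\|u\|=1$. Then
\[
\sigma u-\sigma^{-1}(I-\delta\Pi)u=\mu(J-J^\top)u .
\]
Taking the inner product with $u$ gives $\sigma-(1-\delta')/\sigma=\ii\beta$, where $\delta'=\delta\|\Pi u\|^2$ and $\beta\in[-1/2,1/2]$. Hence $2\sigma=\ii\beta\pm\sqrt{4(1-\delta')-\beta^2}$ with a real square root, and $|\xi|=1-\delta'$. If $\Pi u=0$, then rows $2$ and $m-1$ force $u_1=u_m=0$, because $m\ge4$. So $\delta'>0$ and $|\xi|<1$.

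Now let $\xi=e^{\ii\omega}$ with $|\omega|\le\pi$, and let $M(\xi)w=\mathbf e_1$. If $|\xi-1|\ge5\mu$, then
\[
1\ge(|\xi-1|-\delta-2\mu)\|w\|\ge\tfrac13|\xi-1|\,\|w\|,
\]
and both bounds follow. Otherwise $\cos(\omega/2)\ge3/4$. The matrix $e^{-\ii\omega/2}(M(\xi)-\delta\Pi)$ is skew-Hermitian, so $\frac34\delta\|\Pi w\|^2\le\|w\|$. Rows $2$ and $m-1$ give $|w_1|,|w_m|\le7\|\Pi w\|$. Hence $\|w\|\le132/\delta$, and both bounds follow again.
\end{proof}

Fix $K$. For a sequence of vectors, let $\nn u^2=\sum_{k<K}\|u^k\|_*^2$. For a stacked sequence, let $\nn u^2=\frac1n\sum_i\nn{u_i}^2$. Put $\eta=\theta a$, $\bar g^k=\frac1n\sum_ig_i^k$ and $e_i^k=z_i^k-\bar z^k$.

Averaging the updates gives $\bar s_1^k=0$ and
\begin{equation}\label{avg}
\bar s_2^{k+1}=(1-a)\bar s_2^k+a\bar g^k,\qquad
\bar s_j^{k+1}=(1-a)\bar s_j^k+a\bar s_{j-1}^{k+1},\qquad
\bar z^{k+1}=\bar z^k-\eta\bar s_{m-1}^{k+1},
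\end{equation}
for $3\le j\le m-1$. A moving average does not increase the norm, so $\nn{\bar s_j}\le\nn{\bar g}$ for $2\le j\le m-1$.

\begin{lemma}\label{lem:cons}
If $\theta_0$ is small enough, then $H\nn e\le C(\theta_0\nn{\bar g}+\zeta/\nu)$.
\end{lemma}

\begin{proof}
Project the recursion onto an eigenvector of $A$ with eigenvalue $\mu^2>0$, so that $\mu\in[\nu,1/4]$. Set $g^{-1}=0$, $w_1^k=s_1^k+g^{k-1}$, and $w_j^k=(\mu/a)^{j-1}s_j^k$ for $j\ge2$. In each coordinate of $z$, we have $w^0=0$ and
\[
(I-\mu J)w^{k+1}=(I-\delta\Pi-\mu J^\top)w^k+(g^k-g^{k-1})\mathbf e_1 .
\]
By Lemma \ref{lem:res} this system is stable, with transfer function $M(\xi)^{-1}\mathbf e_1$. By Parseval's identity and causality, the $\ell^2$ gains to $s_m$ on any finite horizon are at most
\[
C\,\frac{(a/\mu)^{m-1}}{a+\mu^2}\quad\text{from }(g^k-g^{k-1}),\qquad\qquad
C\,\frac{\mu\,(a/\mu)^{m-1}}{a+\mu^2}\quad\text{from }(g^k).
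\]
Both are largest at $\mu=\nu$. For either value of the minimum defining $\Lambda$, we have $\Lambda^{1-m}/(a+\nu^2)\le1/(aH^2)$. Since $\nu/a=\Lambda\le H$, the two gains are at most $C/(aH^2)$ and $C/H$.

Split the input as $g_i^k=g(\bar z^k)+\hat g_i^k+\check g_i^k$, where $\hat g_i^k=g_i(\bar z^k)-g(\bar z^k)$ and $\check g_i^k=g_i(z_i^k)-g_i(\bar z^k)$. The first part is common to all agents and does not affect $e$. By Lemma \ref{lem:basic} and \eqref{avg}, the difference sequence of $\hat g$ has norm at most $\zeta+CH\eta\nn{\bar g}$, and $\nn{\check g}\le CH\nn e$. By linearity,
\[
\nn e\le\frac{C\theta}{aH^2}\big(\zeta+H\theta a\nn{\bar g}\big)+C\theta\nn e .
\]
Absorb the last term, and use $1/(aH)\le1/\nu$.
\end{proof}

\subsection{Convergence Rate of Algorithm \ref{alg}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
As is usual for momentum methods (see, e.g., \cite{HPN}), we use an auxiliary sequence,
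\[
u^k=\bar z^k-\theta(1-a)\sum_{j=2}^{m-1}\bar s_j^k .
\]
By \eqref{avg}, $u^0=z^0$, $u^{k+1}=u^k-\eta\bar g^k$ and $\nn{u-\bar z}\le\theta_0\nn{\bar g}$. Lemmas \ref{lem:basic} and \ref{lem:cons} give
\[
\nn{\bar g-g(u)}\le CH\nn e+C\nn{u-\bar z}\le C\big(\theta_0\nn{\bar g}+\zeta/\nu\big).
\]
Take $\theta_0\le\eta_0$, and sum Lemma \ref{lem:descent} with $z=u^k$ and $G=\bar g^k$. This yields
\[
\tfrac18\nn{\bar g}^2\le\kappa^2\Delta/\eta+C\theta_0^2\nn{\bar g}^2+C\zeta^2/\nu^2 .
\]
For small $\theta_0$ we obtain $\nn{\bar g}^2\le C(\kappa^2\Delta/\eta+\zeta^2/\nu^2)$. By Lemma \ref{lem:cons}, the same bound holds for $\nn e^2$. It also holds for $\nn{g(\bar z)}^2$, since $\nn{g(\bar z)}\le\nn{\bar g}+CH\nn e$. The theorem follows from $\|\nabla\Phi(\bar x^k)\|\le C\kappa\|g(\bar z^k)\|_*$ and $1/\eta\le Cm\,\tau_m(H,\rho)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

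In this appendix, $C$ and the constants in $\lesssim$ depend only on $m$ and $r$, and $n$ is large in terms of $m$ and $r$. On the ring, $I-W$ has eigenvalues $\ell_j=\sin^2(\pi j/n)$ with eigenvectors $(e^{2\pi\ii\,ij/n})_i$, for $0\le j<n$. In particular $\sqrt{1-\rho}=\sin(\pi/n)$.

\subsection{Reduction to a Linear Single-Level Model}\label{app:red}

Let $c_*\le1/2$ be a small absolute constant, fixed below. A tuple $(\varphi,h_1,\dots,h_n)$ of $C^\infty$ functions on $\R^6$ is \emph{admissible} if:
\begin{itemize}
\item $\varphi$ is bounded below, $\nabla\varphi$ is bounded, $\nabla\varphi(0)\ne0$, and $\|\nabla^2\varphi\|\le1/2$;
\item $\sum_ih_i=0$, each $h_i$ and $\nabla h_i$ is bounded and vanishes at $0$, and $\|\nabla^2h_i\|\le c_*H$.
\end{itemize}
Run the linear part of the method from $x^0=0$ with inputs $d_{x,i}^k=\nabla(\varphi+h_i)(x_i^k)$. Define
\[
\Gamma=\liminf_{K\to\infty}\ \sup_{\text{admissible tuples}}\ \frac{K\min_{k<K}\|\nabla\varphi(\bar x^k)\|^2}{\varphi(0)-\inf\varphi}.
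\]

\begin{proposition}\label{prop}
If $m\ge3$, then $\Gamma\gtrsim n\min\{H^{2/(m-1)},(nH^2)^{1/m}\}$. If $m=2$, then $\Gamma\gtrsim nH$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}, given Proposition \ref{prop}]
Fix a large $K$ and an admissible tuple whose ratio is at least half the bound in the proposition. We move the $h_i$ to the lower level by the classical extension that mollifies at scale $|y|$. Let $\phi\in C_c^\infty(\R^6)$ be even with integral one, and put
\[
G_i(x,y)=y\int h_i(x-yu)\phi(u)\,du .
\]
Integration by parts gives
\[
\partial_{x_l}G_i=\int h_i(x-yu)\,\partial_l\phi(u)\,du,\qquad
\partial_yG_i=\int h_i(x-yu)\big(\phi-\operatorname{div}(u\phi)\big)(u)\,du .
\]
Hence, for $l=0,1,2$, the derivatives of $G_i$ of order $l+1$ are bounded by an absolute constant times $\sup\|\nabla^lh_i\|$. Choose $c_*$ so that $\|\nabla^3G_i\|\le H$. We also have $\sum_iG_i=0$, $\partial_yG_i(x,0)=h_i(x)$ and, because $\phi$ is even, $\partial_y^2G_i(x,0)=0$.

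For small $\epsilon>0$, take $z^0=(0,0,1)$ and
\[
F_i(x,y)=\epsilon^2\varphi(x/\epsilon)+\frac y2,\qquad f_i(x,y)=\frac{y^2}4-\epsilon^3G_i(x/\epsilon,y/\epsilon).
\]
Then $f=y^2/4$, $y^*\equiv0$, $v^*\equiv1$ and $\Phi(x)=\epsilon^2\varphi(x/\epsilon)$. Uniformly, $\nabla f_i-\nabla f=O(\epsilon^2)$ and $\nabla^2f_i-\nabla^2f=O(\epsilon)$. So Assumption \ref{as:fun} and the closeness claims hold for small $\epsilon$. At $z^0$ all $d_{y,i}$ and $d_{v,i}$ vanish and all $d_{x,i}$ agree. Thus $\zeta=0$ and $\Delta=\Phi(0)-\Phi^*$.

Uniformly in $x$ and $\epsilon$,
\[
|d_{y,i}|+|d_{v,i}|=O(|y|+|v-1|+\epsilon^2),\qquad
d_{x,i}=\epsilon\nabla(\varphi+h_i)(x/\epsilon)+O(|y|+|v-1|).
\]
By Definition \ref{def:stat}(c) and induction, $y_i^k$ and $v_i^k-1$ are $O(\epsilon^2)$ for $k<K$. By Definition \ref{def:stat}(a) and a second induction, $s^k/\epsilon$ and $x^k/\epsilon$ converge to the run of the linear model as $\epsilon\to0$. Hence $K\min_{k<K}\|\nabla\Phi(\bar x^k)\|^2/\Delta$ converges to the ratio of the tuple.
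\end{proof}

For a linear upper-level recursion, one can instead take $F_i=\epsilon^2(\varphi+h_i)(x/\epsilon)$, $f_i=y^2/4$ and $z^0=0$. The run is then an exact rescaling of the model for every $\epsilon>0$. This proves Remark \ref{rem:cons}(iii).

\subsection{Constraints on the Frequency Response}

From now on assume $\Gamma<\infty$. On the $j$th eigenvector, the linear model has transfer function $-P_j$, where
\[
P_j(\xi)=-\cC(\ell_j)\big(\xi I-\cA(\ell_j)\big)^{-1}\cB(\ell_j)=\frac{N(\xi,\ell_j)}{D(\xi,\ell_j)},\qquad D(\xi,\ell)=\det\big(\xi I-\cA(\ell)\big).
\]
The polynomial $N$ has degree at most $m-1$ in $\xi$. Both $N$ and $D$ have degree at most $d:=(m+1)r$ in $\ell$.

A convergent sequence that obeys a linear recurrence with constant coefficients converges geometrically. Definition \ref{def:stat}(b) therefore has two consequences.
\begin{itemize}
\item For $j\ne0$, the function $P_j$ has no pole in $|\xi|\ge1$, and $P_j(1)=0$.
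\item The response to the common input $-1$ is $t_k=\alpha k+t_\infty+o(1)$ as $k\to\infty$, for some reals $\alpha,t_\infty$. The function $(\xi-1)P_0(\xi)$ has no pole in $|\xi|\ge1$ and equals $\alpha$ at $\xi=1$.
\end{itemize}

Take $h_i=0$, and let $\varphi$ depend on one coordinate. Give it slope $-1$ up to $\max_{k<K}t_k$, and let it level off after that. Its gap is at most $K\max\{\alpha,0\}+o(K)$. Hence
\begin{equation}\label{alpha}
\alpha>0\qquad\text{and}\qquad\Gamma\alpha\ge1 .
\end{equation}

Write $x=(t,X,E,w)\in\R\times\CC\times\CC\times\R$, with $\ip XE=\re(\bar XE)$ on $\CC$. (On a complex scalar, a bar means conjugation.) The linear model acts on each of these coordinates separately, and is complex linear on $X$ and $E$.

Fix $\omega\in(0,\pi]$, and put $\beta=\omega/\alpha$ and $k(t)=(t-t_\infty)/\alpha$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For a large integer $T$, define
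\[
\psi(t)=\Theta(k(t)/T)\,e^{\ii\omega k(t)},\qquad \psi_k=\Theta(k/T)\,e^{\ii\omega k}.
\]
Below, $o(1)$ refers to $T\to\infty$ and is uniform in $k$ and $t$. We have
\[
\psi(t_k)=\psi_k+o(1),\qquad \psi'=\ii\beta\psi+o(1),\qquad \psi''=-\beta^2\psi+o(1).
\]
A causal filter $P(\xi)$ with summable impulse response maps $(\psi_k)$ to $P(e^{\ii\omega})\psi_k+o(1)$, by dominated convergence.

The next lemma turns an approximate trajectory into an exact one.

\begin{lemma}\label{lem:test}
Let $\mu\in\R$ and $\gamma\ge0$. Suppose that for each large $T$ we have smooth functions $\varphi^\circ,h_i^\circ$ of $(t,X,E)$ and prescribed inputs $b_i^k\in\CC^2$ for the coordinates $(X,E)$. Let $x_i^k=(t_k,X_i^k,E_i^k)$ be the response to the inputs $(-1,b_i^k)$. Assume the following.
\begin{enumerate}[(1)]
\item The functions and their gradients are bounded, $\sum_ih_i^\circ=0$, $\|\nabla^2\varphi^\circ\|\le1/8$ and $\|\nabla^2h_i^\circ\|\le c_*H/2$.
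\item For $k\le T$, we have $b_i^k=0$, and $\varphi^\circ$, $h_i^\circ$ and their gradients vanish at $x_i^k$.
\item $\nabla(\varphi^\circ+h_i^\circ)(x_i^k)=(\mu\,\Theta(k/T)^2,\,b_i^k)+o(1)$.
\item $\|\nabla\varphi^\circ(\bar x^k)-(1+\mu,0,0)\|\ge\gamma-o(1)$ for $k\ge4T$.
\end{enumerate}
Then $\gamma^2\le\Gamma\alpha|1+\mu|$.
\end{lemma}

\begin{proof}
Let $K>4T$. Choose a smooth $\Psi$ with $\Psi'(t)=-1-\mu\,\Theta(k(t)/T)^2$ for $t\le t_K$. Beyond $t_K$, let $\Psi'$ pass monotonically to $0$ over an interval whose length does not depend on $K$. For large $T$ we can arrange $|\Psi''|\le1/8$. The residual
\[
\varepsilon_i^k=(-1,b_i^k)-\nabla(\Psi+\varphi^\circ+h_i^\circ)(x_i^k)
\]
is zero for $k\le T$, and is $o(1)$ for $T<k<K$.

For large $T$, each $t_k$ with $k>T$ is at distance at least $\alpha/2$ from every other $t_l$. Let $B$ be a fixed smooth bump, equal to one near $0$ and supported in the ball of radius $\alpha/5$. Add to the function of agent $i$ the correction
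\[
\sum_{T<k<K}\ip{\varepsilon_i^k}{x-x_i^k}\,B(x-x_i^k).
\]
The terms have disjoint supports, so the correction has $C^2$ norm $o(1)$, uniformly in $K$. It makes the gradient at $x_i^k$ exactly $(-1,b_i^k)$ for every $k<K$. By induction, the model follows the prescribed trajectory.

Let $\varphi$ be the sum of $\Psi$, $\varphi^\circ$, the average correction, and a function of $w$. The last function has slope $-\gamma$ up to $\gamma\max_{k\le4T}t_k$ and then slowly levels off. Let $h_i$ be $h_i^\circ$ plus the deviation of the $i$th correction from the average. For large $T$ this tuple is admissible.

We have $\|\nabla\varphi(\bar x^k)\|\ge\gamma-o(1)$ for all $k<K$. The coordinate $w$ gives this for $k\le4T$, and (4) gives it afterwards. The gap of $\varphi$ is at most $\alpha|1+\mu|K$ plus a constant independent of $K$. Let $K\to\infty$, and then $T\to\infty$.
\end{proof}

For $R>0$, let $\chi_R(X)=R\chi(X/R)$, where $\chi:\CC\to\CC$ is a fixed smooth map with compact support that is the identity on $|X|\le2$. Its derivatives of order $l$ are $O(R^{1-l})$. Let $c_1\in(0,1)$ be a sufficiently small absolute constant, and put $c_0=c_1^2/4$.

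\begin{lemma}\label{lem:low}
For $j\ne0$ and $0<\omega\le\min\{1,c_0/\Gamma\}$,
\[
|P_0(e^{\ii\omega})|^{-1}+H^2|P_j(e^{\ii\omega})|\lesssim\Gamma\omega .
\]
\end{lemma}

\begin{proof}
Evaluate $P_0$ and $P_j$ at $e^{\ii\omega}$. Let $\varpi_i=e^{2\pi\ii\,ij/n}$, $H'\in\{0,c_1H\}$ and $Z=1/P_0-H'^2P_j$. Suppose first that $0<|Z|\le c_1$. Put $R=\beta^{-1}\sqrt{c_1/|Z|}$ and $R'=R(1+H'|P_j|)$, and define
\[
\varphi^\circ=-R\ip{\chi_R(X)}{Z\psi(t)},\qquad h_i^\circ=H'\ip{\varpi_i\chi_{R'}(X)}{\chi_{R'}(E)},
\]
\[
b_i^k=\Big(-\frac R{P_0}\,\frac{\psi_{k+1}-\psi_k}{e^{\ii\omega}-1},\ \ \varpi_iH'R\psi_k\Big).
\]
The second derivatives of $\varphi^\circ$ are $O(|Z|+R|Z|\beta+R^2|Z|\beta^2)=O(c_1)$, and those of $h_i^\circ$ are $O(c_1H)$. Since $\sum_i\varpi_i=0$, conditions (1) and (2) hold.

The responses are $X_i^k=R\psi_k+o(1)$ and $E_i^k=-\varpi_iH'P_jR\psi_k+o(1)$. They lie where the cutoffs are the identity. Up to $o(1)$, the gradient of $\varphi^\circ+h_i^\circ$ at $x_i^k$ has components
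\[
t:\ R^2\beta\,\im Z\;\Theta(k/T)^2,\qquad
X:\ -RZ\psi_k+H'\bar\varpi_iE_i^k=-\frac{R\psi_k}{P_0},\qquad
E:\ \varpi_iH'R\psi_k .
\]
So (3) holds with $|\mu|\le R^2\beta|Z|=c_1/\beta$. The $X$-component of $\nabla\varphi^\circ$ gives (4) with $\gamma=R|Z|$. By \eqref{alpha}, $\beta\le1$. Lemma \ref{lem:test} now yields $c_1|Z|/\beta^2\le2\Gamma\alpha/\beta$, that is,
\[
|Z|\le2\Gamma\omega/c_1\le c_1/2 .
\]
As a function of $\omega$, $|Z|$ is continuous with values in $[0,\infty]$ and tends to $0$ as $\omega\to0$. It can therefore never reach $c_1$ in the stated range, and the last display holds throughout that range. Apply it to both values of $H'$.
\end{proof}

\begin{lemma}\label{lem:drag}
For $j\ne0$ and $0<\omega\le\pi$,
\[
\frac{H\,|\im P_j(e^{\ii\omega})|}{\max\{|P_j(e^{\ii\omega})|,\,1/H\}}\lesssim\Gamma\omega .
\]
\end{lemma}

\begin{proof}
Let $L$ be the denominator, and let $\varpi_i$ be as above. Put $S=c_1\beta^{-1}\sqrt{H/L}$ and $R=SL/c_1$, and define
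\[
\varphi^\circ=0,\qquad h_i^\circ=S\ip{\chi_R(E)}{\varpi_i\psi(t)},\qquad b_i^k=(0,\ \varpi_iS\psi_k).
\]
The second derivatives of $h_i^\circ$ are $O(S/R+S\beta+SR\beta^2)=O(c_1H)$, so (1) and (2) hold. The response is $E_i^k=-\varpi_iP_jS\psi_k+o(1)$, which lies where $\chi_R$ is the identity. Hence (3) holds with $\mu=-S^2\beta\im P_j$, and (4) holds with $\gamma=|1+\mu|$. Lemma \ref{lem:test} gives $|1+\mu|\le\Gamma\alpha$. By \eqref{alpha}, $|\mu|\le2\Gamma\alpha$, which is the claim.
\end{proof}

\subsection{The Limits of a Method with $m$ Poles}

We first compare the slow disagreement modes with the average mode.

\begin{lemma}\label{lem:poles}
There is $R\in[1/n,C/n]$ such that, for $1\le j\le d+1$,
\[
|D(1+R,\ell_j)|\lesssim|D(1+R,0)|\qquad\text{and}\qquad|\tr\cA(\ell_j)-\tr\cA(0)|\lesssim n^{-2}.
\]
\end{lemma}

\begin{proof}
The function $S_k(\vartheta)=\tr[\cA(\sin^2(\vartheta/2))^k]$ is a trigonometric polynomial of degree at most $rk$. By Definition \ref{def:stat}(b), $|S_k|\le m$ at the points $2\pi j/n$. Let $rk\le n/(2\pi)$. Bernstein's inequality $\|S_k'\|_\infty\le rk\|S_k\|_\infty$ gives $\|S_k\|_\infty\le m+\frac12\|S_k\|_\infty$. So $\|S_k\|_\infty\le2m$, and consequently $|S_k(\vartheta)|\le2me^{rk|\im\vartheta|}$ for complex $\vartheta$.

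The case $k=1$ shows that the polynomial $\tr\cA(\ell)$ is bounded by $2m$ on $[0,1]$. Its derivative there is therefore at most $C$, which proves the second claim.

Every complex $\ell$ with $|\ell|\le2\ell_{d+1}$ equals $\sin^2(\vartheta/2)$ for some $|\vartheta|\le C/n$. Let $k_0=\lfloor n/(2\pi rm)\rfloor$. For such $\ell$, the first $m$ power sums of the eigenvalues of $\cA(\ell)^{k_0}$ are bounded by $C$. By Newton's identities, these eigenvalues are bounded too. So $\cA(\ell)$ has spectral radius at most $C^{1/k_0}\le1+C'/n$.

Put $R=(C'+1)/n$. The polynomial $D(1+R,\cdot)$ has degree at most $d$ and no zero in $|\ell|\le2\ell_{d+1}$. Factoring it gives $|D(1+R,\ell_j)|\le(3/2)^d|D(1+R,0)|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $a=\min\{c_0/\Gamma,1/n\}$. Let $\sigma_1,\dots,\sigma_m$ be the roots of $D(\cdot,0)$, and put $b_l=|\sigma_l-1|$ and $b=\max_lb_l$.

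\emph{Step 1: a disagreement mode with a large numerator.}
Among $m+1$ equally spaced values $\omega\in[a/2,a]$, one gives a point $\xi_*=e^{\ii\omega}$ at distance $\gtrsim a$ from every $\sigma_l$. Then $|\xi_*-\sigma_l|\gtrsim a+b_l$, and Lemma \ref{lem:low} gives $|N(\xi_*,0)|\gtrsim(\Gamma a)^{-1}\prod_l(a+b_l)$.

Lagrange interpolation expresses $N(\xi_*,0)$ through the values at $\ell_1,\dots,\ell_{d+1}$. The weights are bounded, because $n^2\ell_j\to\pi^2j^2$. So we can fix $j\in\{1,\dots,d+1\}$ with
\begin{equation}\label{num}
|N(\xi_*,\ell_j)|\gtrsim(\Gamma a)^{-1}\prod_{l=1}^m(a+b_l).
\end{equation}

\emph{Step 2: the bound at low frequency.}
The roots $\sigma_1',\dots,\sigma_m'$ of $D(\cdot,\ell_j)$ lie in the closed unit disc. Hence $|1+R-\sigma_l'|\ge R\ge a$, and so $|\xi_*-\sigma_l'|\le3|1+R-\sigma_l'|$. By Lemma \ref{lem:poles},
\begin{equation}\label{den}
|D(\xi_*,\ell_j)|\lesssim\prod_l|1+R-\sigma_l'|\lesssim\prod_l(1/n+b_l).
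\end{equation}
Combining \eqref{num}, \eqref{den} and the bound $H^2|P_j(\xi_*)|\lesssim\Gamma a$ of Lemma \ref{lem:low} gives
\begin{equation}\label{main}
H^2\prod_{l=1}^m\frac{a+b_l}{1/n+b_l}\lesssim(\Gamma a)^2 .
\end{equation}
If $a=1/n$, this says $\Gamma\gtrsim nH$, and we are done. So assume $\Gamma a=c_0$.

Every factor in \eqref{main} is at least $na$. Hence $\Gamma\gtrsim nH^{2/m}$, which settles the case $m=2$. If $b\ge1/n$, one factor is at least $1/2$, and then $\Gamma\gtrsim nH^{2/(m-1)}$. It remains to treat $m\ge3$ and $b<1/n$.

\emph{Step 3: slow poles force a resonance.}
The middle product in \eqref{den} is now $\lesssim n^{-m}$, and each of its factors is at least $1/n$. Thus $|\sigma_l'-1|\lesssim1/n$ for all $l$. By Lemma \ref{lem:poles},
\[
\sum_l(1-\re\sigma_l')=m-\tr\cA(\ell_j)\le mb+Cn^{-2}=:\delta,
\]
and all terms of this sum are nonnegative. Note that $\delta\lesssim1/n$.

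Choose nodes $\xi_l=\sigma_l'+k_l\delta$, with $k_l\in\{1,\dots,m\}$, at mutual distances at least $\delta/2$. This is possible because each earlier node excludes at most one value of $k_l$. Then $\re\xi_l\ge1$ and $|\xi_l-1|\lesssim1/n$. Let $M=\max_{|\xi|=1}|P_j(\xi)|$. By the maximum principle,
\[
|N(\xi_l,\ell_j)|\le M|D(\xi_l,\ell_j)|\lesssim M\delta\prod_{l'\ne l}|\xi_l-\xi_{l'}| .
\]
Interpolation at these $m$ nodes gives
\begin{equation}\label{interp}
|N(\xi,\ell_j)|\lesssim M\delta\,\big(|\xi-1|+1/n\big)^{m-1}\qquad\text{for all }\xi\in\CC .
\end{equation}
Since $N(1,\ell_j)=0$, the Schwarz lemma on the disc $|\xi-1|\le1/n$ yields $|N(\xi_*,\ell_j)|\lesssim M\delta\,a\,n^{2-m}$. Comparing this with \eqref{num}, we find
\begin{equation}\label{peak}
M\gtrsim(na)^{m-2}\,\frac{a+b}{b+n^{-2}}\ge(na)^{m-2}\min\{1,n^2a\}.
\end{equation}

\emph{Step 4: the resonance slows the method.}
We use a Hankel matrix argument as in \cite{BD}. Write $P_j(\xi)=\sum_{k\ge1}p_k\xi^{-k}$. The matrix $(p_{k+l-1})_{k,l\ge1}$ has rank at most $m$. It is a block of the operator of multiplication by $P_j(\xi)-P_j(1/\xi)=2\ii\im P_j(\xi)$ on $L^2$ of the unit circle. Its nuclear norm is therefore at most $2m\max|\im P_j|$. The absolute sums of its diagonal and of its superdiagonal are each at most the nuclear norm. Hence
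\[
M\le\sum_k|p_k|\le4m\max_{|\xi|=1}|\im P_j(\xi)| .
\]
The coefficients are real, so some $\omega_1\in(0,\pi)$ has $|\im P_j(e^{\ii\omega_1})|\ge M/(4m)$.

For $|\xi-1|\ge C/n$ we have $|D(\xi,\ell_j)|\gtrsim|\xi-1|^m$, and then \eqref{interp} gives $|P_j(\xi)|\lesssim M/(n|\xi-1|)$. It follows that $\omega_1\lesssim1/n$. Lemma \ref{lem:drag} at $\omega_1$ now shows
\[
\min\{H,\,H^2M\}\lesssim\Gamma/n .
\]
If the minimum is $H$, we are done. Otherwise, substitute \eqref{peak} and $a=c_0/\Gamma$ to get
\[
H^2\min\{1,\,n^2/\Gamma\}\lesssim(\Gamma/n)^{m-1}.
\]
Thus $\Gamma/n\gtrsim H^{2/(m-1)}$ or $\Gamma/n\gtrsim(nH^2)^{1/m}$. This proves Proposition \ref{prop}, and with it Theorem \ref{thm:lower}.
\end{proof}

\end{document}
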